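\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbox}{\hfill $\Box$}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sS}{\mathbb S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\vone}{\mathbf 1}

\title{Two Domains Suffice for Risk Variance Penalization:\\ The Step Size Finds the Causal Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk Variance Penalization (RVP, \citet{xie}) adds $\lambda$ times the standard deviation of the domain risks to their mean. Each domain contributes one equation to this penalty, so the minimizer can need a number of domains proportional to the dimension before it is causal. This article shows that the training algorithm is not bound by that limit. Subgradient descent with a constant step size oscillates across the set of equal risks, and the oscillation also equalizes the gradients of the risks. For linear models with additive interventions and hidden confounding, we prove that two or more generic domains suffice. From every starting point, the iterates approach the causal coefficient geometrically, up to an error $O(1/\lambda)$. This includes instances on which every minimizer of every risk-equalizing objective is spurious. With a small perturbation of the risks, genericity can be dropped, and the algorithm finds the best gradient-invariant predictor. For smooth nonlinear models with small initialization, we give conditions under which the algorithm removes any number of spurious parameters. In particular, with unmixed features, it converges to the optimal invariant classifier from two domains in the Gaussian model behind the known lower bound on the number of domains.
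\end{abstract}

\section{Introduction}

A predictor trained on a few domains may rely on correlations that disappear in the next one. Out-of-distribution (OOD) generalization asks for a predictor that avoids them. The causal predictor is the natural target, because its error is unaffected by interventions on the inputs \citep{peters}.

One simple approach is to ask that the training domains have equal risks. \citet{krueger} proposes two versions of it, MM-REx and V-REx. \citet{xie} replaces the variance in V-REx by the standard deviation and calls the result Risk Variance Penalization (RVP). That paper identifies RVP with a robust optimization problem that allows negative weights. It also finds experimentally that RVP can learn the invariant feature of Colored MNIST from two domains, and it asks how risk extrapolation discovers invariant prediction.

The existing theory gives a pessimistic answer. Equal risks on $n$ domains are only $n-1$ equations. When there are many spurious features, some combination of them solves these equations and has a smaller risk than the causal predictor. \citet{rosenfeld} proves lower bounds of this kind. Accordingly, the positive results known to us use many domains, or assume a special structure under which equal risks single out the causal predictor.

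These lower bounds concern minimizers. In practice one runs a gradient method. The RVP penalty has a kink where the risks are equal, and a method with a constant step size keeps jumping across this kink. We show that the jumps do not cancel. They drive the parameter towards points where the \emph{gradients} of the risks agree, which gives $d$ further equations per domain in dimension $d$. The algorithm can therefore leave the global minimizer, increase its own objective, and arrive at the causal predictor.

We prove three main results. Theorem~\ref{thm:linear} gives global geometric convergence to a neighborhood of the causal coefficient in linear models, for any $n\ge2$ generic domains. Theorem~\ref{thm:sharp} removes the genericity condition at the price of a small perturbation. Theorem~\ref{thm:nonlinear} treats nonlinear models. The results also give a tuning scheme. With step size $\eta$, the strength of the effect is $\eta\lambda^2$, a quantity that does not appear in the objective.

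\section{Related Works}

{\bf Invariance of risks} \citet{krueger} proves that equal risks identify a linear causal mechanism, given three interventions on every input. \citet{eastwood} assumes that a system of quadratic conditions has only the causal solution. The closest algorithmic result is NegDRO \citep{negdro}, which shows that gradient methods on an objective with negative weights recover the causal coefficient under additive interventions. Its main condition is that one mixture of the domains dominates another in the positive definite order. That condition is nearly necessary for the equal-risk predictor to be unique. Theorem~\ref{thm:linear} covers this case, and also the generic instances in which uniqueness fails. \citet{rosenfeld} shows that Invariant Risk Minimization (IRM, \citet{irm}) and related objectives need more domains than spurious features. \citet{landau} compares invariance penalties through low-order expansions of their objectives.

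{\bf Invariance of gradients} It is known that equal gradients can identify a linear causal coefficient from two domains. This is the principle of the causal Dantzig \citep{dantzig}. Anchor regression \citep{anchor} and DRIG \citep{drig} give robustness guarantees when identification is partial. \citet{koyama} penalizes the variance of the gradients, and \citet{fish} designs an inner loop that aligns them. All these methods are built to use such information. Our finding is that the ordinary iteration for RVP already uses it.

{\bf Oscillation as regularization} \citet{arora} proves that gradient descent on the square root of a loss drifts along a smooth manifold of minimizers and reduces the sharpness. This is the mechanism at work here, and Proposition~\ref{prop:flow} adapts their argument and that of \citet{liwang}. Their analysis assumes constant rank and an eigengap, and lets the step size vanish. It does not reach the causal predictor, which is a singular point of the equal-risk set. \citet{shugart} uses the identity $(I-hA)(I+hA)=I-h^2A^2$ with prescribed signs to solve min-max problems. In our setting the signs come from feedback, and for $n>2$ the matrices vary and need not commute. \citet{xu} shows that drawing each batch from a random domain suppresses spurious signals in matrix sensing, provided that their variance across domains is large compared with their mean. We need no such comparison, because negative weights amplify small differences between domains.

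\section{Preliminaries}

There are $n\ge2$ training domains. A model with parameter $w$ has risk $r_e(w)$ on domain $e$. Let $r=(r_1,\dots,r_n)$, and let $\bar r$ be the mean of its entries. Norms are Euclidean or spectral. Write $\cZ=\{v\in\R^n:\vone^\T v=0\}$, let $\sS$ be the unit sphere of $\cZ$, and put
\[
z(w)=\frac{r(w)-\bar r(w)\vone}{\sqrt n},\qquad s(w)=\|z(w)\|,\qquad g_v(w)=v^\T z(w)\quad(v\in\sS).
\]
Thus $s$ is the standard deviation of the risks. The RVP objective is
\[
\mathcal L_{rvp}(w)=\bar r(w)+\lambda s(w)=\max_{v\in\sS}\ q(v)^\T r(w),\qquad q(v)=\frac1n\vone+\frac{\lambda}{\sqrt n}v .
\]
We study subgradient descent with a constant step size $\eta$, and call it \emph{RVP descent}:
\begin{equation}\label{eq:alg}
w_{t+1}=w_t-\eta\nabla\bar r(w_t)-\eta\lambda\nabla g_{v_t}(w_t),\qquad v_t=\frac{z(w_t)}{\|z(w_t)\|}.
\end{equation}
If $z(w_t)=0$, then $v_t$ is any element of $\sS$. Throughout, we write
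\[
h=\eta\lambda,\qquad \gamma=\eta\lambda^2,\qquad \Gamma(w)=\frac1n\sum_{e=1}^n\|\nabla r_e(w)-\nabla\bar r(w)\|^2 .
\]
For $n=2$, MM-REx and NegDRO have the same objective as RVP, up to the choice of $\lambda$. Our two-domain results therefore apply to them too.

In the linear model, $x\in\R^d$, $r_e(w)=\E_e(y-w^\T x)^2$ and $\Sigma_e=\E_e[xx^\T]$. Let $\beta^*$ be the causal coefficient and $\varepsilon=y-\beta^{*\T}x$. We assume:
\begin{itemize}
\item[(A)] $\E_e[\varepsilon^2]$ and $c:=-2\E_e[x\varepsilon]$ do not depend on $e$.
\end{itemize}
This holds in the additive intervention model of \citet{dantzig} and \citet{negdro},
\[
(x,y)=B(x,y)+\xi+(\Delta_e,0).
\]
Here $I-B$ is invertible, the last row of $B$ is $(\beta^{*\T},0)$, the law of $\xi$ is fixed, and $\E[\Delta_e\xi^\T]=0$. The inputs may include descendants of $y$. The coordinates of $\xi$ may be dependent, which represents hidden confounding. Under (A), with $u=w-\beta^*$,
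\begin{equation}\label{eq:quad}
r_e(w)=\E[\varepsilon^2]+c^\T u+u^\T\Sigma_eu .
\end{equation}
We set $L=2\max_e\|\Sigma_e\|$ in the linear model.

\section{RVP Descent}

In this section, we first identify what RVP descent optimizes. Then we prove its guarantees for linear and nonlinear models. All proofs are in the Appendix.

\subsection{Connect RVP to gradient matching}

Consider two domains under (A), and let $A=\Sigma_1-\Sigma_2$. The risks are equal on the cone $u^\T Au=0$, and $\beta^*$ is its apex. The penalty does not distinguish the apex from the rest of the cone. However, a step on the penalty multiplies $u$ by $I-hA$ or by $I+hA$, depending on which risk is larger. Two opposite steps multiply it by $I-h^2A^2$. For small $h$ this is a contraction whenever $A$ is invertible, whatever the signs of its eigenvalues. The same drift is present in every smooth model.

\begin{proposition}\label{prop:flow}
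Let $n=2$, let $r_1,r_2$ be $C^4$, and fix $\gamma>0$. Let $W$, defined on $[0,T]$, follow the gradient flow of
\[
\bar r+\frac\gamma4\,\Gamma
\]
on the hypersurface $\{r_1=r_2,\ \nabla r_1\ne\nabla r_2\}$. If $w_0=W(0)$ and $\eta=\gamma/\lambda^2$, then $\max_{t\le T/\eta}\|w_t-W(\eta t)\|=O(1/\lambda)$ as $\lambda\to\infty$.
\end{proposition}

Hence RVP descent carries a hidden penalty on the variance of the gradients. Proposition~\ref{prop:flow} is not enough for causal discovery, since it excludes the points with $\Gamma=0$, which are the points we want to reach. Our main tool is instead the potential
\begin{equation}\label{eq:V}
V(u)=\|u\|^2-\tfrac32\,h\,s(u),
\end{equation}
where the origin is placed at the target. The penalty enters $V$ with a \emph{negative} sign. A step that overshoots the equal-risk set may increase $\|u\|$, but it creates a gap between the risks, and this gap forces a larger decrease afterwards.

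\begin{lemma}\label{lem:energy}
Let $z$ be a $C^1$ map into $\cZ$. Let $v\in\sS$, $p=\nabla g_v(u)$ and $u'=u-h(p+b)$ for some vector $b$. Suppose that $\nabla g_v$ is $L$-Lipschitz on the segment $[u,u']$, that $hL\le1/6$, and that
\[
g_v(u)\ge s(u)-\omega_1,\qquad u^\T p\ge2g_v(u)-\omega_2 .
\]
Then
\[
V(u')\le V(u)-hs(u)-\tfrac14h^2\|p\|^2-2h\,u^\T b+\tfrac94h^2\|b\|^2+4h\omega_1+2h\omega_2 .
\]
\end{lemma}

The vector $b$ will contain the gradient of the mean risk. The term $\omega_1$ measures the error in the choice of $v$, and $\omega_2$ vanishes when $z$ is a homogeneous quadratic. The lemma holds for any $n$, and does not assume that the directions $v_t$ alternate.

\subsection{Causal discovery in linear models}

We start by showing that minimization cannot solve the problem with few domains. Let
\begin{equation}\label{eq:hard}
y\sim N(0,1),\qquad x_j=y+\sigma_{e,j}\xi_j,\quad j=1,\dots,d,
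\end{equation}
where the $\xi_j$ are independent standard normal variables, independent of $y$. The meta distribution draws the variances $\sigma_{e,j}^2$ independently and uniformly from $[1,2]$. All inputs are spurious, and (A) holds with $\beta^*=0$ and causal risk $1$.

\begin{proposition}\label{prop:fail}
In the model (\ref{eq:hard}), let $2\le n\le d/4$. The following holds with probability at least $1-e^{-(d-1)/8}$. For every nonnegative penalty that vanishes when the risks are equal, every global minimizer $\hat w$ of $\bar r$ plus the penalty satisfies $\bar r(\hat w)\le2/3$ and $\vone^\T\hat w>1/6$.
\end{proposition}

This covers RVP, V-REx and MM-REx with any tuning parameter.

Next we define the quantity that governs RVP descent. For symmetric matrices $H_1,\dots,H_n$, let $A(v)=n^{-1/2}\sum_ev_eH_e$ and
\begin{equation}\label{eq:kappa}
\kappa(H_1,\dots,H_n)=\min_{\|u\|=1}\ \max\Big\{\max_{v\in\sS}u^\T A(v)u,\ \min_{v\in\sS}\|A(v)u\|\Big\}.
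\end{equation}
In the linear model, $\kappa$ denotes this number for the Hessians $H_e=2\Sigma_e$. Then $\kappa>0$ says that the equal-risk cone has no singular point other than its apex. The cone itself may be large.

For two domains, $\kappa$ is the smallest singular value of $\Sigma_1-\Sigma_2$. For any $n$, we have $\kappa>0$ if $\beta^*$ is the only predictor with equal risks, and in particular if some $A(v)$ is positive definite. Moreover, $\kappa>0$ is generic.

\begin{proposition}\label{prop:generic}
Let $\mathcal M$ be a linear space of symmetric matrices that contains a positive definite matrix, and let $\Sigma_0$ be symmetric. For all $n\ge2$ and $d\ge1$, we have $\kappa>0$ for Lebesgue almost every $(\Sigma_1,\dots,\Sigma_n)\in(\Sigma_0+\mathcal M)^n$.
\end{proposition}

We also allow estimation error. We say that the algorithm has \emph{accuracy} $\delta$ if, at every step and for every $e$, it computes $r_e$ and $\nabla r_e$ from data whose second moment matrix of $(x,\varepsilon)$ is within $\delta$ of the true one. The data may be a fixed sample or a new batch.

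\begin{theorem}\label{thm:linear}
Assume (A) and $\kappa>0$. Run RVP descent with accuracy $\delta\ge0$, where
\[
hL\le\frac16,\qquad \frac L\lambda+8\delta\le\frac{h\kappa^2}{40}.
\]
Then, for every $w_0\in\R^d$ and every $t\ge0$,
\[
\|w_t-\beta^*\|\le2e^{-h^2\kappa^2t/16}\|w_0-\beta^*\|+\frac{14\|c\|}{\gamma\kappa^2}+12\sqrt{\frac{\delta}{h\kappa^2}} .
\]
\end{theorem}

In the model (\ref{eq:hard}), $\kappa>0$ almost surely for every $n\ge2$. Thus the minimizer needs more than $d/4$ domains, while the algorithm needs two. This remains true if the algorithm is started at the global minimizer. From that starting point, gradient flow or any other monotone method keeps $\bar r\le2/3$ forever.

For fixed $h$ and $\delta=0$, the limiting error is $O(1/\lambda)$, and this order is exact when $c\ne0$. Indeed, (\ref{eq:alg}) and (\ref{eq:quad}) give $\|u_{t+1}-u_t+\eta c\|\le\eta(1+\lambda)L\|u_t\|$. If $\limsup_t\|u_t\|<\|c\|/((1+\lambda)L)$, then $c^\T u_t\to-\infty$, which is a contradiction. For sub-Gaussian data with $m\ge d+\log n$ points per domain, one can take $\delta$ of order $\sqrt{(d+\log n)/m}$.

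\subsection{Sharp identification}

Structured interventions can have $\kappa=0$, and they may not identify $\beta^*$ at all. Let $\bar\Sigma$ be the mean of the $\Sigma_e$, and put
\[
\cN=\bigcap_e\ker(\Sigma_e-\bar\Sigma),\qquad \cI=\beta^*+\cN=\{w:\Gamma(w)=0\}.
\]
By (\ref{eq:quad}), the points of $\cI$ are exactly the coefficients that satisfy (A) for the observed distributions. No method can tell them apart on the basis of (A).

Assume $\underline L:=2\lambda_{\min}(\bar\Sigma)>0$, and let $w^\circ$ minimize $\bar r$ on $\cI$. We have $w^\circ=\beta^*$ if and only if $c\perp\cN$, and in particular if $\cN=\{0\}$. In general, $w^\circ$ has the smallest worst-case risk over the test domains that satisfy (A) and whose second moment matrix agrees with $\bar\Sigma$ on $\cN$. This is because a point of $\cI$ has constant risk on those domains, and any other point has unbounded risk.

Let $c^\circ=\nabla\bar r(w^\circ)$. Since $\Gamma$ is a positive semidefinite quadratic form in $w-\beta^*$ with kernel $\cN$, there is $\nu>0$ such that $\Gamma(w)\ge\nu^2\operatorname{dist}(w,\cI)^2$.

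\begin{theorem}\label{thm:sharp}
Assume (A) and $\underline L>0$. Run (\ref{eq:alg}) with $v_t$ equal to the direction of $z(w_t)+\zeta_t$, where the $\zeta_t$ are independent centered isotropic Gaussian vectors in $\cZ$ with $\E\|\zeta_t\|^2=\tau^2>0$. Suppose that $\lambda\ge1$, $hL\le1/6$ and
\begin{equation}\label{eq:tau}
\lambda^3\tau^2h\,\nu^2\underline L\ge16(n-1)\|c^\circ\|^4 .
\end{equation}
Then, for every $w_0$ and $t$,
\[
\E\|w_t-w^\circ\|^2\le2e^{-\eta\underline Lt/4}\|w_0-w^\circ\|^2+\frac{42\lambda\tau+21\eta\|c^\circ\|^2}{\underline L}.
\]
\end{theorem}

For example, fix $h$ and take $\tau=\lambda^{-5/4}$. Then (\ref{eq:tau}) holds for large $\lambda$, and the last term tends to zero. Hence perturbed RVP descent recovers $\beta^*$ \emph{whenever (A) identifies it}. Otherwise it finds the worst-case optimal predictor $w^\circ$.

\subsection{Nonlinear models}

Now let the model and the loss be arbitrary. Split the parameter as $w=(\phi,u)$, where $u$ carries the spurious features. The algorithm does not know this split. We assume:
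\begin{itemize}
\item[(B)] The risks are $C^3$, and there is a function $R$ such that $r_e(\phi,0)=R(\phi)$ and $\nabla_ur_e(\phi,0)=0$ for all $e$ and $\phi$.
\end{itemize}
Thus $R$ is the risk of an oracle who has deleted the spurious features. Section~\ref{sec:examples} gives models that satisfy (B). Let $\kappa(\phi)$ be the number (\ref{eq:kappa}) for the Hessians $H_e=\nabla_u^2r_e(\phi,0)$.

\begin{theorem}\label{thm:nonlinear}
Assume (B). Let $K$ be a compact set with an interior point $\phi^\circ$ such that $\kappa(\phi^\circ)>0$. There are $h_0,c_0,C_0>0$, depending only on the risks, $K$ and $\phi^\circ$, such that the following hold whenever $h\le h_0$ and $\|w_0-(\phi^\circ,0)\|\le c_0h$.

(i) Suppose that $\kappa(\phi)>0$ on $K$ and $\gamma\ge C_0$. If $\phi_0,\dots,\phi_t\in K$, then
\[
\|u_t\|\le2e^{-c_0h^2t}\|u_0\|,\qquad \|\phi_{t+1}-\phi_t+\eta\nabla R(\phi_t)\|\le C_0h\|u_t\|^2 .
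\]

(ii) Suppose instead that the gradient flow $\Psi$ of $R$ stays in $K$ whenever it starts near $\phi^\circ$. Fix $h$ and $T>0$, and let $t_0=\lceil C_0h^{-2}\log\lambda\rceil$. As $\lambda\to\infty$, we have $\|\phi_{t_0}-\phi_0\|\le C_0\|u_0\|^2/h+o(1)$ and
\[
\max_{t_0\le t\le T/\eta}\big\|w_t-\big(\Psi_{\eta(t-t_0)}(\phi_{t_0}),\,0\big)\big\|=O(1/\lambda).
\]
Part (ii) remains true if all risks and gradients are evaluated with errors of size at most $\lambda^{-4}$.
\end{theorem}

In (i), the spurious parameters tend to zero at a finite $\lambda$. The other parameters perform the oracle's gradient descent, with errors whose sum is $O(\|u_0\|^2/h)$. Part (ii) requires the domains to differ only near the initialization, and gives the oracle's trajectory on any finite horizon. Neither part requires $n$ to grow with the dimension of $u$.

\section{Examples on Classification}\label{sec:examples}

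{\bf Example 1}. Consider the Gaussian model of \citet{rosenfeld}, with unmixed features and two domains. The label $y$ is uniform on $\{\pm1\}$. Given $y$, the blocks
\[
x_{inv}\sim N(y\mu_0,\sigma_0^2I),\qquad x_{sp}\sim N(y\mu_e,\sigma_e^2I),\quad e=1,2,
\]
are independent, and all variances are positive. The learner does not know which coordinates belong to which block. We use the logistic loss and the linear score $\beta^\T x$. The optimal invariant classifier is $\beta_{inv}^*=(2\mu_0/\sigma_0^2,\,0)$.

Suppose for a moment that $\sigma_1=\sigma_2$ and that $\mu_1,\mu_2$ are linearly independent. Following \citet{rosenfeld}, choose $p$ with $p^\T\mu_1=p^\T\mu_2=1$. The best score based on $(x_{inv},p^\T x_{sp})$ has equal risks on the two domains, and a smaller risk than $\beta^*_{inv}$. So $\beta_{inv}^*$ does not minimize $\mathcal L_{rvp}$ for any $\lambda$.

We train the diagonal linear network $\beta_j=(a_j^+)^2-(a_j^-)^2$. It represents the same scores, so this negative conclusion still applies to it.

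\begin{corollary}\label{cor:gauss}
Suppose that $\mu_{1,j}\ne\mu_{2,j}$ for every spurious coordinate $j$. Start RVP descent at $a_j^+=a_j^-=\alpha$ for all $j$. If $h$ is small enough, $\alpha>0$ is small enough given $h$, and $\lambda$ is large enough given $h$ and $\alpha$, then $\beta_t\to\beta^*_{inv}$ as $t\to\infty$.
\end{corollary}

{\bf Example 2}. Let $f_\theta$ be a smooth network of any depth, and put a squared gate on each input:
\[
x\mapsto f_\theta(a_1^2x_1,\dots,a_d^2x_d).
\]
Suppose that the data are bounded, the loss $\ell$ is smooth and nonnegative, and $(x_{inv},y)$ has the same law in all domains. The spurious inputs may depend on $(x_{inv},y)$ in any way. Let $u$ collect their gates, and let $\phi$ collect the other parameters. Then (B) holds.

At a point with weights $\theta^\circ$ and all gates zero, $\nabla_u^2r_e$ is diagonal, with entries
\[
2\,\partial_jf_{\theta^\circ}(0)\ \E_e\big[\ell'(f_{\theta^\circ}(0),y)\,x_j\big].
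\]
With two domains, $\kappa(\phi^\circ)>0$ if and only if each entry differs between the domains. For a binary label, this asks that the network is sensitive to each spurious input, and that a label-weighted mean of that input changes. Adding any weight decay to the risks makes $R$ coercive and leaves $\kappa$ unchanged. Theorem~\ref{thm:nonlinear}(ii) then applies: from small gates, RVP descent trains the network as if the spurious inputs had been deleted.

{\bf Discussions} The choice $\lambda\propto n^{-1/2}$ of \citet{xie} is designed to give a confidence bound on the mean risk. For invariant prediction, our results suggest a different scheme. Keep $h=\eta\lambda$ at a fixed fraction of $1/L$, and increase $\lambda$ until $\gamma=h\lambda$ is large. Equivalently, divide the objective by $\lambda$ and keep the learning rate fixed. Decaying $\eta$ at fixed $\lambda$ sends $\gamma$ to zero, and so switches the hidden penalty off.

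The square root in RVP is what keeps the oscillation alive. A V-REx step with weight $\lambda'$ is an RVP step with $\lambda=2\lambda's(w_t)$, and this weight vanishes as the risks become equal. We make no convergence claim for V-REx.

The results have three main limits. The global theorems need (A). Their statistical error bound is of order $m^{-1/4}$, whereas explicit gradient matching attains $m^{-1/2}$ \citep{dantzig}. The nonlinear examples need small initialization and separate spurious coordinates, so they do not cover a standard network on raw pixels.

\section{Conclusions}

This work studies the algorithm that trains RVP, and finds that it identifies more than its objective does. A constant step size turns a penalty on the risks into a penalty on their gradients, with weight proportional to $\eta\lambda^2$. As a result, two domains can give the causal predictor in problems where every risk-equalizing minimizer needs a number of domains proportional to the dimension.

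\section{Appendix}

\subsection{Proof of Proposition \ref{prop:flow}}

Let $g=(r_1-r_2)/2$, so that $s=|g|$ and $\Gamma=\|\nabla g\|^2$. Here $h=\gamma/\lambda\to0$ and $\eta=h^2/\gamma$. The update is
\[
w_{t+1}=w_t-h\epsilon_t\nabla g(w_t)-\eta\nabla\bar r(w_t),
\]
where $\epsilon_t\in\{\pm1\}$ and $\epsilon_tg(w_t)=|g(w_t)|$.

Let $\Phi$ be the flow of the $C^3$ vector field $\nabla g/\|\nabla g\|^2$, along which $g$ increases at unit speed. Put $\pi(w)=\Phi_{-g(w)}(w)$. On a small compact neighborhood $U$ of the curve $W$, the map $\pi$ is $C^3$, $\|\pi(w)-w\|=O(|g(w)|)$, and $C^{-1}\le\Gamma\le C$ for some $C$.

Since $\pi$ is constant along the flow, $D\pi\,\nabla g=0$. Differentiating this identity in the direction $\nabla g$ gives
\begin{equation}\label{eq:pi}
D^2\pi[\nabla g,\nabla g]=-D\pi\,\nabla^2g\,\nabla g=-\tfrac12D\pi\,\nabla\Gamma .
\end{equation}
On $\{g=0\}$ the map $\pi$ is the identity, so $D\pi$ is the orthogonal projection onto the tangent space. Hence $W'=-D\pi(W)\nabla F(W)$, where $F=\bar r+\gamma\Gamma/4$.

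Suppose that $w_0,\dots,w_t\in U$. For small $h$,
\[
\epsilon_tg(w_{t+1})=|g(w_t)|-h\Gamma(w_t)+O(h^2)\in\big[-2Ch,\ |g(w_t)|\big].
\]
Since $g(w_0)=0$, induction gives $|g(w_{t+1})|\le2Ch$. Thus $\tilde w_t=\pi(w_t)$ is within $O(h)$ of $w_t$, and the same holds at time $t+1$. By Taylor's formula, (\ref{eq:pi}) and $\epsilon_t^2=1$,
\begin{align*}
\tilde w_{t+1}&=\tilde w_t-\eta D\pi(w_t)\nabla\bar r(w_t)-\tfrac14h^2D\pi(w_t)\nabla\Gamma(w_t)+O(h^3)\\
&=\tilde w_t-\eta D\pi(\tilde w_t)\nabla F(\tilde w_t)+O(\eta h).
\end{align*}
This is the Euler scheme for $W$ with an error $O(\eta h)$ per step. The discrete Gronwall inequality gives $\|w_{t+1}-W(\eta(t+1))\|=O(h)$, uniformly for $t+1\le T/\eta$. For small $h$ this implies $w_{t+1}\in U$, which closes the induction. \bbox

\subsection{Proof of Lemma \ref{lem:energy}}

The two assumed inequalities give $u^\T p\ge2s(u)-2\omega_1-\omega_2$. Therefore
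\begin{equation}\label{eq:l1}
\|u'\|^2\le\|u\|^2-4hs(u)-2h\,u^\T b+h^2\|p+b\|^2+4h\omega_1+2h\omega_2 .
\end{equation}
Since $|g_v|\le s$ and $Lh^2/2\le h/12$,
\begin{equation}\label{eq:l2}
-s(u')\le g_v(u')\le s(u)-h\,p^\T(p+b)+\tfrac1{12}h\|p+b\|^2 .
\end{equation}
Add $3h/2$ times (\ref{eq:l2}) to (\ref{eq:l1}). We obtain
\[
V(u')\le V(u)-hs(u)-2h\,u^\T b+4h\omega_1+2h\omega_2+h^2\Big[\tfrac98\|p+b\|^2-\tfrac32p^\T(p+b)\Big].
\]
The bracket equals $-\tfrac14\|p\|^2+\tfrac94\|b\|^2-\tfrac18\|p-3b\|^2$, which proves the lemma. \bbox

\medskip
We record three facts for later use. First, if $s(u)\le L\|u\|^2/2$ and $hL\le1/6$, then
\begin{equation}\label{eq:equiv}
\tfrac78\|u\|^2\le V(u)\le\|u\|^2 .
\end{equation}
Second, suppose that $g_v(u)=\frac12u^\T A(v)u$ for all $v\in\sS$. By (\ref{eq:kappa}), either $s(u)\ge\kappa\|u\|^2/2$, or $\|A(v)u\|\ge\kappa\|u\|$ for all $v$. So, if $h\kappa\le2$,
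\begin{equation}\label{eq:gain}
hs(u)+\tfrac14h^2\|A(v)u\|^2\ge\tfrac14h^2\kappa^2\|u\|^2\qquad\text{for all }v\in\sS .
\end{equation}
Third, if $v\in\sS$ satisfies $v^\T\hat z=\|\hat z\|$ for an estimate $\hat z$ of $z$, then
\begin{equation}\label{eq:dir}
v^\T z\ge\|\hat z\|-\|\hat z-z\|\ge\|z\|-2\|\hat z-z\| .
\end{equation}

\subsection{Proof of Proposition \ref{prop:fail}}

In this model,
\[
r_e(w)=(1-\vone^\T w)^2+\sum_j\sigma_{e,j}^2w_j^2 .
\]
Let $Z_j$ be the projection of $(\sigma_{e,j}^2)_{e\le n}$ onto $\cZ$. These $d$ vectors are i.i.d., symmetric about zero, and have a density on $\cZ$.

The theorem of \citet{wendel} states that, for $d$ such vectors in dimension $k$, the origin lies outside their convex hull with probability $\mathbb P(\mathrm{Bin}(d-1,\frac12)\le k-1)$. Here $k-1=n-2\le(d-1)/4$. By Hoeffding's inequality, this probability is at most $e^{-(d-1)/8}$.

Otherwise, there are $p_j\ge0$ with $\sum_jp_j=1$ and $\sum_jp_jZ_j=0$. Put $w_j=\sqrt{p_j}/(3\sum_i\sqrt{p_i})$. The risks of $w$ are equal, $\vone^\T w=1/3$, and $\|w\|^2\le1/9$. Its penalized objective is therefore at most $4/9+2/9=2/3$. Every minimizer then satisfies
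\[
(1-\vone^\T\hat w)^2\le\bar r(\hat w)\le\tfrac23,
\]
and $1-\sqrt{2/3}>1/6$. \bbox

\subsection{Proof of Proposition \ref{prop:generic}}

Fix a positive definite $P\in\mathcal M$ and a tuple $(\Sigma_e)$. Regard $z$ as a smooth function of $u$ on the ellipsoid $\{u^\T Pu=1\}$. Replacing each $\Sigma_e$ by $\Sigma_e+t_eP$ adds the constant $(t-\bar t\vone)/\sqrt n$ to this function. By Sard's theorem, zero is a regular value of the new function for almost every $t\in\R^n$.

If $\kappa=0$, there are a point $u$ on the ellipsoid and $v\in\sS$ with $z(u)=0$ and $\nabla g_v(u)=A(v)u=0$. Then $v$ is orthogonal to the range of the differential of $z$ at $u$, so zero is not a regular value. Hence $\kappa>0$ for almost every $t$. The set $\{\kappa=0\}$ is closed, and Fubini's theorem shows that it has measure zero. \bbox

\subsection{Proof of Theorem \ref{thm:linear}}

We use $u=w-\beta^*$ as the variable. By (\ref{eq:quad}), $g_v(u)=\frac12u^\T A(v)u$. Since $\sum_e|v_e|\le\sqrt n$, we have $\|A(v)\|\le L$ and $\kappa\le L$. Thus (\ref{eq:equiv}) and (\ref{eq:gain}) hold, and the assumptions imply $\lambda\ge1$.

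The risk $r_e$ is the quadratic form of the second moment matrix of $(x,\varepsilon)$, evaluated at $(-u,1)$. So each risk is computed with error at most $\delta(1+\|u\|^2)$, and each gradient with error at most $2\delta(1+\|u\|)$. The first bound also holds for $z$, and the second for $\nabla\bar r$ and $\nabla g_v$. In addition, $\|\nabla\bar r\|\le\|c\|+L\|u\|$.

Hence a step has the form in Lemma~\ref{lem:energy}, where $b$ is $\nabla\bar r/\lambda$ plus the gradient errors, and
\[
\|b\|\le b_0+b_1\|u\|,\qquad b_0=\frac{\|c\|}\lambda+4\delta,\qquad b_1=\frac L\lambda+4\delta .
\]
We may take $\omega_2=0$, and $\omega_1=2\delta(1+\|u\|^2)$ by (\ref{eq:dir}). Let $\rho=h^2\kappa^2/4\le1/144$. The lemma and (\ref{eq:gain}) give
\[
V(u')\le V(u)-\Big(\rho-2hb_1-8h\delta-\tfrac92h^2b_1^2\Big)\|u\|^2+2hb_0\|u\|+\tfrac92h^2b_0^2+8h\delta .
\]
By assumption, $2hb_1+8h\delta=2h(L/\lambda+8\delta)\le\rho/5$. This also gives $\frac92h^2b_1^2\le\rho/20$. Moreover,
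\[
2hb_0\|u\|\le\frac\rho4\|u\|^2+\frac{4h^2b_0^2}{\rho},\qquad \frac92\le\frac1\rho .
\]
Using $V(u)\le\|u\|^2$, we conclude that
\[
V(u')\le\Big(1-\frac\rho2\Big)V(u)+\frac{5h^2b_0^2}{\rho}+8h\delta .
\]
Iterating this inequality and using (\ref{eq:equiv}),
\[
\|u_t\|^2\le\frac87\Big[e^{-h^2\kappa^2t/8}\|u_0\|^2+\frac{160\,b_0^2}{h^2\kappa^4}+\frac{64\,\delta}{h\kappa^2}\Big].
\]
Put $\chi=\delta/(h\kappa^2)\le1/320$. Taking square roots term by term,
\[
\|u_t\|\le2e^{-h^2\kappa^2t/16}\|u_0\|+\frac{14\|c\|}{h\lambda\kappa^2}+56\chi+8.6\sqrt\chi .
\]
Finally, $56\chi\le3.2\sqrt\chi$ and $h\lambda=\gamma$. \bbox

\subsection{Proof of Theorem \ref{thm:sharp}}

Now let $u=w-w^\circ$, $D=\operatorname{dist}(w,\cI)\le\|u\|$ and $k=n-1$. The risks and their gradients agree across domains at $w^\circ$. So again $g_v(u)=\frac12u^\T A(v)u$, and (\ref{eq:equiv}) holds.

Condition on the current iterate. Apply Lemma~\ref{lem:energy} with $b=\nabla\bar r/\lambda$, $\omega_1=2\|\zeta\|$ and $\omega_2=0$. Since $\E\|\zeta\|\le\tau$,
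\begin{equation}\label{eq:s1}
\E V(u')\le V(u)-h\Big[s+\tau+\frac h4\E\|p\|^2\Big]+9h\tau-2\eta\,u^\T\nabla\bar r+\frac94\eta^2\|\nabla\bar r\|^2 .
\end{equation}

We start with the bracket. Let $Y=z+\zeta$, so that $v=Y/\|Y\|$. For any $v'\in\sS$, the variable $v'^\T Y$ is Gaussian with variance $\tau^2/k$. Hence $(\E|v'^\T Y|)^2\ge2\tau^2/(\pi k)$. By the Cauchy--Schwarz inequality,
\[
\E(v'^\T v)^2\ge\frac{(\E|v'^\T Y|)^2}{\E\|Y\|^2}\ge\frac{2\tau^2}{\pi k(s+\tau)^2}.
\]
Let $J$ be the Jacobian of $z$. Its range lies in $\cZ$, $p=J^\T v$, and $\operatorname{tr}(JJ^\T)=\Gamma$. Applying the last bound to an eigenbasis of $JJ^\T$ in $\cZ$ gives
\[
\E\|p\|^2\ge\frac{2\tau^2\Gamma}{\pi k(s+\tau)^2}.
\]
For $X>0$ and $M\ge0$, the AM--GM inequality gives $X+M/X^2\ge(27M/4)^{1/3}$. Take $X=s+\tau$ and $M=h\tau^2\Gamma/(2\pi k)$. Since $27>8\pi$,
\begin{equation}\label{eq:s2}
s+\tau+\frac h4\E\|p\|^2\ge\Big(\frac{h\tau^2\Gamma}{k}\Big)^{1/3}\ge GD^{2/3},\qquad G:=\Big(\frac{h\tau^2\nu^2}{k}\Big)^{1/3}.
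\end{equation}

Next we deal with the mean risk. We have $\nabla\bar r=c^\circ+2\bar\Sigma u$. The optimality of $w^\circ$ gives $c^\circ\perp\cN$, so $|u^\T c^\circ|\le\|c^\circ\|D$. Put $Q=2u^\T\bar\Sigma u\ge\underline L\|u\|^2$. Then $\|\nabla\bar r\|^2\le2\|c^\circ\|^2+2LQ$. Since $\eta L\le1/6$,
\begin{align}
-2\eta\,u^\T\nabla\bar r+\tfrac94\eta^2\|\nabla\bar r\|^2
&\le2\eta\|c^\circ\|D-\tfrac54\eta Q+\tfrac92\eta^2\|c^\circ\|^2\nonumber\\
&\le2\eta\|c^\circ\|D-\eta\underline LD^2-\tfrac14\eta\underline L\|u\|^2+\tfrac92\eta^2\|c^\circ\|^2 .\label{eq:s3}
\end{align}
For $X_1,X_2\ge0$ we have $X_1+X_2\ge X_1^{3/4}X_2^{1/4}$. Together with (\ref{eq:tau}), this yields
\[
\lambda GD^{2/3}+\underline LD^2\ge(\lambda^3G^3\underline L)^{1/4}D\ge2\|c^\circ\|D .
\]
Substituting (\ref{eq:s2}) and (\ref{eq:s3}) into (\ref{eq:s1}), and using $h=\eta\lambda$, we find that the terms containing $D$ have a nonpositive sum. Hence
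\[
\E V(u')\le\big(1-\tfrac14\eta\underline L\big)V(u)+9h\tau+\tfrac92\eta^2\|c^\circ\|^2 .
\]
Iterating and using (\ref{eq:equiv}),
\[
\E\|u_t\|^2\le\frac87\Big[e^{-\eta\underline Lt/4}\|u_0\|^2+\frac{36\lambda\tau+18\eta\|c^\circ\|^2}{\underline L}\Big],
\]
which implies the theorem. \bbox

\subsection{Proof of Theorem \ref{thm:nonlinear}}

Let $\delta$ bound the evaluation errors, so that $\delta=0$ in (i) and $\delta=\lambda^{-4}$ in (ii). We take $h_0\le1\le C_0$, and may then assume $\lambda\ge1$.

Let $\Omega_1=\{(\phi,u):\operatorname{dist}(\phi,K)\le1,\ \|u\|\le1\}$. Let $\Omega$ be a product of two closed balls centered at the origin that contains all points within distance $1$ of $\Omega_1$. Let $L$ bound $\|\nabla_u^2g_v\|$ on $\Omega$ for all $v\in\sS$. Choose $h_0$ so that $h_0L\le1/6$ and every step from $\Omega_1$ has length at most $1$. Put
\[
V(\phi,u)=\|u\|^2-\tfrac32hs(\phi,u),\qquad V_t=V(\phi_t,u_t).
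\]
By (B), $g_v$ and $\nabla_ug_v$ vanish at $u=0$. So (\ref{eq:equiv}) holds on $\Omega$.

\emph{One step.} In this part, the constants depend only on the derivatives of the risks on $\Omega$. Let $A_\phi(v)=\nabla_u^2g_v(\phi,0)$. By (B) and Taylor's formula,
\begin{gather*}
g_v=\tfrac12u^\T A_\phi(v)u+O(\|u\|^3),\qquad\nabla_ug_v=A_\phi(v)u+O(\|u\|^2),\qquad\nabla_\phi g_v=O(\|u\|^2),\\
\nabla_u\bar r=O(\|u\|),\qquad\nabla_\phi\bar r=\nabla R(\phi)+O(\|u\|^2).
\end{gather*}
Consider a step from $(\phi,u)\in\Omega_1$ to $(\phi',u')$. Since $\eta\le h$, there is a constant $C_1$ such that
\begin{equation}\label{eq:n1}
\|\phi'-\phi+\eta\nabla R(\phi)\|\le C_1h(\|u\|^2+\delta).
\end{equation}
Apply Lemma~\ref{lem:energy} to $z(\phi,\cdot)$, with $\|b\|=O(\|u\|/\lambda+\delta)$, $\omega_1=2\delta$ and $\omega_2=O(\|u\|^3)$. Apply (\ref{eq:gain}) to the quadratic part of $z(\phi,\cdot)$. This gives
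\[
V(\phi,u')\le V(\phi,u)-\tfrac14h^2\kappa(\phi)^2\|u\|^2+O\big(\eta\|u\|^2+h\|u\|^3+h\delta\big).
\]
Moving $\phi$ to $\phi'$ changes $s(\cdot,u')=\max_vg_v(\cdot,u')$ by
\[
O\big(\|u'\|^2\|\phi'-\phi\|\big)=O\big((\|u\|^2+\delta)(\eta+h\|u\|^2+h\delta)\big),
\]
which is absorbed in the same error term. After enlarging $C_1$,
\begin{equation}\label{eq:n2}
V(\phi',u')\le V(\phi,u)-\Big[\tfrac14h^2\kappa(\phi)^2-C_1\eta-C_1h\|u\|\Big]\|u\|^2+C_1h\delta .
\end{equation}

Given $\kappa_0>0$, put $\rho=h^2\kappa_0^2/8$ and
\[
c_0=\min\Big\{\frac12,\ \frac{\kappa_0^2}{16},\ \frac{\kappa_0^2}{32C_1}\Big\},\qquad
C_0=\max\Big\{1,\ C_1,\ \frac{16C_1}{\kappa_0^2},\ \frac{32}{\kappa_0^2}\Big\}.
\]
Suppose that $\kappa(\phi)\ge\kappa_0$, $\|u\|\le2c_0h$ and $\gamma\ge C_0$. Since $\eta=h^2/\gamma$, both $C_1\eta$ and $C_1h\|u\|$ are at most $\rho/2$. Then (\ref{eq:n2}) gives
\begin{equation}\label{eq:n3}
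V(\phi',u')\le(1-\rho)V(\phi,u)+C_1h\delta .
\end{equation}

\emph{Part (i).} The function $\kappa(\phi)$ is continuous, so we can take $\kappa_0=\min_K\kappa>0$. By induction, (\ref{eq:n3}) gives $V_t\le(1-\rho)^t\|u_0\|^2$. Indeed, this bound implies $\|u_t\|\le2e^{-\rho t/2}\|u_0\|\le2c_0h$, so (\ref{eq:n3}) applies again as long as $\phi_t\in K$. Since $\rho/2\ge c_0h^2$, the first claim follows. The second is (\ref{eq:n1}).

\emph{Part (ii).} Take $\kappa_0=\kappa(\phi^\circ)/2$. Choose a closed ball $U\subset K$ centered at $\phi^\circ$, on which $\kappa\ge\kappa_0$ and from which the flow $\Psi$ stays in $K$. Decrease $h_0$ so that $(c_0+C_0c_0^2)h_0$ is less than half the radius of $U$. From now on the constants may depend on $h$ and $T$, and $\lambda$ is large. Note that $\eta t_0\to0$ and $\delta t_0\to0$.

We claim that, for $t\le t_0$,
\begin{equation}\label{eq:n4}
V_t\le(1-\rho)^t\|u_0\|^2+\frac{C_1h\delta}{\rho},\qquad
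\|\phi_t-\phi_0\|\le\frac{C_0\|u_0\|^2}{h}+O\big((\eta+\delta)t_0\big).
\end{equation}
If these bounds hold up to time $t$, then $\|u_t\|\le2c_0h$ and $\phi_t\in U$. So (\ref{eq:n3}) gives the first bound at time $t+1$. Summing (\ref{eq:n1}) gives the second, because $\nabla R$ is bounded on $U$ and $\frac87C_1h/\rho\le C_0/h$. This proves (\ref{eq:n4}), and with it the bound on $\|\phi_{t_0}-\phi_0\|$. It also gives $\phi_{t_0}\in U$. Since $\rho t_0\ge4\log\lambda$, we have $V_{t_0}=O(\lambda^{-4})$.

Now let $t_0\le t<T/\eta$, and suppose that
\begin{equation}\label{eq:n5}
\operatorname{dist}(\phi_i,K)\le1\quad\text{and}\quad\|u_i\|\le1/\lambda\qquad\text{for }t_0\le i\le t .
\end{equation}
This holds for $t=t_0$. Under (\ref{eq:n5}) we have $h\|u_i\|\le\eta$. Dropping the term with $\kappa$ in (\ref{eq:n2}),
\[
V_{i+1}\le(1+3C_1\eta)V_i+C_1\eta\lambda^{-3}.
\]
Hence $V_{t+1}=O(\lambda^{-3})$. By (\ref{eq:n1}), the points $\phi_i$ follow the Euler scheme for $\Psi$ with an error of at most $2C_1\eta/\lambda$ per step. Since $\nabla R$ is Lipschitz on bounded sets and $\eta=h/\lambda$, the discrete Gronwall inequality gives
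\[
\|\phi_{t+1}-\Psi_{\eta(t+1-t_0)}(\phi_{t_0})\|=O(1/\lambda).
\]
Both bounds are uniform in $t$, and the flow stays in $K$. So for large $\lambda$ they imply (\ref{eq:n5}) at time $t+1$. This closes the induction and proves (ii). \bbox

\subsection{Proof of Corollary \ref{cor:gauss}}

Let $\phi$ and $u$ collect the parameters $a_j^\pm$ of the invariant and the spurious coordinates, respectively. Let $\ell(x)=\log(1+e^{-x})$. The risks are smooth, and (B) holds with $R(\phi)=F(\beta_{inv})$, where $F(\beta)=\E\,\ell(y\beta^\T x_{inv})$. Since $yx_{inv}$ is a nondegenerate Gaussian vector, $F$ is strictly convex and coercive. Its minimizer is the log-odds coefficient $2\mu_0/\sigma_0^2$.

The matrix $\nabla_u^2r_e(\phi,0)$ is diagonal, with entries $\pm2\mu_{e,j}\E\,\ell'(y\beta_{inv}^\T x_{inv})$. Since $\ell'<0$ and $\mu_{1,j}\ne\mu_{2,j}$, we have $\kappa(\phi)>0$ for every $\phi$.

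For an invariant coordinate $j$, let $P_j=a_j^+a_j^-$, and define
\[
K=\{\phi:\ R(\phi)\le R(0)+1,\ |P_j|\le1\text{ for all }j\}.
\]
This set is compact, because $F$ is coercive and $((a_j^+)^2+(a_j^-)^2)^2=\beta_j^2+4P_j^2$. We apply Theorem~\ref{thm:nonlinear}(i) with $\phi^\circ=0$. Below, $C$ does not depend on $h$, $\alpha$ or $\lambda$.

We first show that $\phi_t$ never leaves $K$. As long as it has not left, the theorem and the descent lemma give, for small $\eta$,
\begin{equation}\label{eq:c1}
R(\phi_{t+1})\le R(\phi_t)-\tfrac12\eta\|\nabla R(\phi_t)\|^2+Ch\|u_t\|^2 .
\end{equation}
The last terms sum to $O(\|u_0\|^2/h)$. So $R(\phi_{t+1})\le R(0)+1$ if $\alpha$ is small.

Next, a step multiplies $a_j^\pm$ by $1\mp\vartheta_{j,t}$, where
\[
\vartheta_{j,t}=2\eta\sum_eq_e(v_t)\frac{\partial r_e}{\partial\beta_j}=2\eta\,\partial_jF(\beta_{inv,t})+O(h\|u_t\|^2).
\]
Here we used $\sum_eq_e=1$, $\sum_e|q_e|\le1+\lambda$ and $\|\beta_{sp}\|\le\|u\|^2$. For small $\alpha$ and large $\lambda$, we have $|\vartheta_{j,t}|\le1/2$. Hence
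\[
P_{j,t+1}=(1-\vartheta_{j,t}^2)P_{j,t}\in(0,\alpha^2],
\]
and $\phi_{t+1}\in K$. It follows that $u_t\to0$. Also, (\ref{eq:c1}) gives $\eta\sum_t\|\nabla R(\phi_t)\|^2\le C$.

It remains to show that the invariant parameters do not collapse. For every $j$,
\begin{equation}\label{eq:c2}
\|\nabla R\|^2\ge4\big((a_j^+)^2+(a_j^-)^2\big)(\partial_jF)^2\ge8P_j(\partial_jF)^2 .
\end{equation}
The total decrease of $P_j$ is therefore
\[
\sum_tP_{j,t}\vartheta_{j,t}^2\le\eta^2\sum_t\|\nabla R(\phi_t)\|^2+C\alpha^2h^2\sum_t\|u_t\|^4\le C\eta+C\alpha^2\|u_0\|^4 .
\]
This is at most $\alpha^2/2$ if $\alpha$ is small and then $\lambda$ is large. So $P_{j,t}\ge\alpha^2/2$ for all $t$, and (\ref{eq:c2}) gives $\nabla F(\beta_{inv,t})\to0$. The iterates are bounded and $F$ has a unique critical point. Hence $\beta_{inv,t}\to2\mu_0/\sigma_0^2$. \bbox

\end{document}
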